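# On the Exceptional Set in the Rank Test for Paramonotone Operators

Claude

*Autonomous unpublished manuscript*

A monotone operator $T$ on $\mathbb R^n$ is paramonotone when $\langle T(x)-T(y),x-y\rangle$ vanishes only if $T(x)=T(y)$. Iusem proved that a monotone operator of class $\mathcal C^1$ has this property if, at every point, its Jacobian has the same rank as its symmetric part. We study what remains of this test when it has exceptions. Let $n\ge2$, and consider a maximal monotone operator on an open convex subset of its domain. We prove that the set where the test fails has at least $384^{-n}$ times the volume of the set of differences $x-y$ for which paramonotonicity fails. Exponential dependence on $n$ is unavoidable. Hence, if the test holds almost everywhere, the operator is paramonotone on every line of almost every direction. This conclusion is exact: the sets of bad directions which occur are precisely the symmetric $F_\sigma$ null subsets of the sphere, and each occurs for a $\mathcal C^\infty$ operator. Volume cannot be replaced by $s$-dimensional Hausdorff measure for any $s\in[2,n)$. The corresponding statement for Hausdorff dimension follows from the Kakeya conjecture in $\mathbb R^n$ and, for $n\ge 3$, implies that conjecture in $\mathbb R^{n-1}$.

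*Keywords:* monotone operators, paramonotonicity, Macbeath regions, Besicovitch sets

*2020 Mathematics Subject Classification:* 47H05, 52A20, 28A78

## 1. Introduction

Paramonotone operators go back to Bruck [5] and received their name in [6]. Recall that $T\colon\mathbb R^n\to\mathbb R^n$ is monotone if $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y$. It is paramonotone if, in addition, equality forces $T(x)=T(y)$, and strictly monotone if equality forces $x=y$. The intermediate property allows one to recognize a solution of a variational inequality by comparing it with one other solution, and it is assumed for this reason in many convergence proofs.

Iusem [9, Proposition 4.2] gave a way to verify it. Let $J_T(x)$ be the Jacobian matrix of a monotone $\mathcal C^1$ operator and $\tilde J_T(x)$ its symmetric part. If

$$\operatorname{rank}J_T(x)=\operatorname{rank}\tilde J_T(x)\tag{1.1}$$

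at every point, then $T$ is paramonotone. We call (1.1) the *rank test*. Similarly, $T$ is strictly monotone if $\tilde J_T(x)$ is positive definite at every point [9, Proposition 4.4]. Later work has treated linear relations [3], the relation between paramonotonicity and strict monotonicity [2], and second order characterizations of strict convexity [18].

It is natural to weaken "at every point" to "at almost every point". For a general maximal monotone operator the Jacobian is only known to exist almost everywhere, and even for a smooth operator a computation often gives (1.1) only outside a null set. We ask how badly paramonotonicity can then fail.

If $x,y$ violate paramonotonicity, the rank test fails along the segment joining them. By Fubini's theorem, in each direction almost every line is therefore free of violations. This does not give a single direction in which *all* lines are free of violations, because a null set can contain a segment in every direction. A compact set containing a unit segment in every direction is called a *Besicovitch set*, and such sets of measure zero exist in $\mathbb R^d$ for all $d\ge2$ [4]. We will see that monotonicity excludes this behavior in full dimension, but allows it in every dimension from $2$ to $n-1$.

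For the segments in the boundary of a convex body, Ewald, Larman and Rogers [8] proved that the directions form a small set; see [15] for later developments. Their proof uses a covering by Macbeath regions [11], and we borrow this scheme. Our situation differs in that the operators of interest are not gradients, so there is no convex body to cover. The key step is to define regions directly from the operator and to prove that they have Macbeath's engulfing property, with constants independent of the dimension. We know of no earlier estimate of the failure of paramonotonicity in terms of the set where (1.1) fails.

Section 2 contains definitions and elementary facts. In particular, it defines the set $E_T$ where the rank test fails, the set $B_T$ of differences $x-y$ of the bad pairs, and the set $D_T$ of their directions.

In Section 3 we prove our main result: for a maximal monotone operator, considered on an open convex subset of its domain,

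$$\operatorname{vol}(E_T)\ \ge\ 384^{-n}\operatorname{vol}(B_T).$$

The number $384^{n}$ cannot be replaced by anything smaller than $\binom{2n}{n}$. In particular $D_T$ is null when $E_T$ is null. The test for strict monotonicity has the same property.

In Section 4 we construct $\mathcal C^\infty$ operators which mark the limits of this result. Every symmetric $F_\sigma$ null set of directions equals $D_T$ for an operator with $E_T$ null, and no other set does. The rank test can hold on an open dense set while almost every direction is bad. For each $s\in[2,n)$ one can have $\mathcal H^s(E_T)=0$ and $\mathcal H^{s-1}(D_T)>0$. Finally, the inequality $\dim E_T\ge1+\dim D_T$, for $D_T\neq\emptyset$ and $n\ge3$, lies between the Kakeya conjectures in $\mathbb R^n$ and $\mathbb R^{n-1}$.

We assume $n\ge2$ throughout. We write $\operatorname{vol}$ for Lebesgue measure, $\mathcal H^s$ for Hausdorff measure and $\dim$ for Hausdorff dimension. A subset of the unit sphere $S^{n-1}$ is null if its $\mathcal H^{n-1}$ measure is zero, and symmetric if it is invariant under $\theta\mapsto-\theta$.

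## 2. Flat and defective pairs

Let $T$ be a maximal monotone operator on $\mathbb R^n$, possibly point-to-set, and let $C$ be a nonempty open convex subset of its domain. This covers every continuous point-to-point monotone operator on $C$, since such an operator agrees on $C$ with any of its maximal monotone extensions.

The graph of $T$ is closed, and $T$ is bounded on compact subsets of $C$ (see [1]). We say that $T$ is differentiable at $z$, with Jacobian $J_T(z)$, if $T(z)$ is a singleton and $v=T(z)+J_T(z)(y-z)+o(\|y-z\|)$ uniformly in $v\in T(y)$. By Mignot's theorem ([13], see also [1]), this holds at almost every $z\in C$.

At such a point $\tilde J_T(z)$ is positive semidefinite. Hence $\langle J_T(z)\xi,\xi\rangle=0$ implies $\tilde J_T(z)\xi=0$, and in particular $\ker J_T(z)\subset\ker\tilde J_T(z)$. Thus (1.1) says that these two kernels coincide.

For $P=(x,u)$ and $R=(y,v)$ in $\mathbb R^n\times\mathbb R^n$ put $m(P,R)=\langle u-v,x-y\rangle$.

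**Definition 2.1.**

(i) Two points $P=(x,u)$, $R=(y,v)$ of the graph of $T$ form a *flat pair* if $x,y\in C$, $x\ne y$ and $m(P,R)=0$. A flat pair is *defective* if $u\ne v$.

(ii) $B_T$ and $D_T$ are the sets of the vectors $x-y$ and $(x-y)/\|x-y\|$, respectively, over all defective pairs. $B_T^0$ and $D_T^0$ are the corresponding sets for all flat pairs.

(iii) $E_T$ is the set of points of $C$ at which $T$ is not differentiable or (1.1) fails. $E_T^0$ is the set of points of $C$ at which $T$ is not differentiable or $\tilde J_T$ is singular.

For a point-to-point operator, the defective pairs are exactly the violations of paramonotonicity. For a point-to-set operator, paramonotonicity requires that $m(P,R)=0$ imply $u\in T(y)$ and $v\in T(x)$, so every violation is a defective pair. In both cases, if $\theta\in S^{n-1}\setminus D_T$, then $T$ is paramonotone on the intersection of $C$ with every line parallel to $\theta$. If $\theta\notin D_T^0$, it is strictly monotone there.

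The next two facts are known. The first is standard, and the second is a case of the four point relation used in the theory of expansive motions [17].

**Proposition 2.2.**

(i) *If $P_1,\dots,P_k$ lie in the graph of $T$ and $m(P_i,P_j)=0$ for all $i,j$, then their convex hull lies in the graph.*

(ii) *If $P_\pm=(x\pm\xi,u_\pm)$ and $R_\pm=(x\pm\eta,v_\pm)$, then*
$$\sum_{\sigma,\tau\in\{+,-\}}m(P_\sigma,R_\tau)=m(P_+,P_-)+m(R_+,R_-).$$

**Proof.** For a convex combination $P=\sum\lambda_iP_i$ and any $W$, expansion gives
$$m(P,W)=\sum_i\lambda_im(P_i,W)-\sum_{i<j}\lambda_i\lambda_jm(P_i,P_j).$$
In (i) this is nonnegative for all $W$ in the graph, so $P$ is in the graph by maximality. In (ii), both sides equal $2\langle u_+-u_-,\xi\rangle+2\langle v_+-v_-,\eta\rangle$. □

Fix compact convex sets $V_k$ with $V_k\subset\operatorname{int}V_{k+1}$ and $\bigcup_kV_k=C$. Let $\mathcal P_k$ be the set of flat pairs $((x,u),(y,v))$ such that
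$$x,y\in V_k,\qquad\|x-y\|\ge1/k,\qquad\|u-v\|\ge1/k.\tag{2.1}$$
The sets $\mathcal P_k$ are compact and increasing, and their union is the set of defective pairs. If the last condition in (2.1) is dropped, the same holds with flat pairs in place of defective ones.

**Proposition 2.3.**

(i) *If $((x,u),(y,v))$ is a flat pair, the open segment $(x,y)$ lies in $E_T^0$. If the pair is defective, the segment lies in $E_T$.*

(ii) *$B_T$ and $D_T$ are symmetric $F_\sigma$ sets, and $\operatorname{vol}(B_T)=0$ if and only if $D_T$ is null. The same holds for $B^0_T$ and $D^0_T$.*

**Proof.** (i) By Proposition 2.2(i), the segment joining $(x,u)$ and $(y,v)$ lies in the graph. If $T$ is differentiable at $z\in(x,y)$, it follows that $J_T(z)(x-y)=u-v$. So $\langle J_T(z)(x-y),x-y\rangle=0$, and $x-y\in\ker\tilde J_T(z)$. If $u\neq v$, this vector is not in $\ker J_T(z)$.

(ii) Symmetry is clear, and each set is a countable union of continuous images of compact sets. Any two distinct points of the segment joining $(x,u)$ and $(y,v)$ form a flat pair, which is defective if $u\ne v$. Hence $tB_T\subset B_T$ and $tB_T^0\subset B_T^0$ for $0<t\le1$. The last assertion follows by integration in polar coordinates. □

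In particular $E_T=\emptyset$ implies $B_T=\emptyset$, which recovers Iusem's criterion on open sets.

## 3. The case of maximal monotone operators

Fix a compact convex set $V\subset C$ with nonempty interior. For $x\in V$ and $\varepsilon\ge0$ define
$$M_\varepsilon(x)=\{\xi:\ x\pm\xi\in V,\ \ \langle u_+-u_-,\xi\rangle\le\varepsilon\ \text{ for some }u_\pm\in T(x\pm\xi)\}.$$
These sets will play the role of Macbeath regions. We neither assume nor need that they are convex. Each is symmetric and contains $0$. Since $T$ is bounded on $V$ and has closed graph, the set of triples $(x,\varepsilon,\xi)$ with $\xi\in M_\varepsilon(x)$ is closed.

**Proposition 3.1.** *Let $x,y\in V$ and $\varepsilon\ge0$, and write $M=M_\varepsilon$.*

(i) *$\lambda M(x)\subset M(x)$ for $0\le\lambda\le1$.*

(ii) *If $y\in x+\frac13M(x)$, then $\frac14M(x)\subset M(y)$.*

(iii) *If $x+\frac1{12}M(x)$ and $y+\frac1{12}M(y)$ intersect, then $M(y)\subset16M(x)$.*

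**Proof.** (i) Let $\xi\in M(x)$, with $u_\pm$ as in the definition. Let $0\le\lambda<1$ and take any $w_\pm\in T(x\pm\lambda\xi)$. Monotonicity gives $\langle w_+,\xi\rangle\le\langle u_+,\xi\rangle$ and $\langle w_-,\xi\rangle\ge\langle u_-,\xi\rangle$. Hence $\langle w_+-w_-,\lambda\xi\rangle\le\lambda\varepsilon$.

(ii) After a translation, $x=0$. Write $y=\eta/3$ with $\eta\in M(0)$, and let $\xi\in M(0)$. Choose $u_\pm\in T(\pm\xi)$ and $v_\pm\in T(\pm\eta)$ with
$$\langle u_+-u_-,\xi\rangle\le\varepsilon,\qquad\langle v_+-v_-,\eta\rangle\le\varepsilon.$$
The points $p_\pm=\eta/3\pm\xi/4$ belong to $V$ by convexity, and they satisfy
$$\pm\xi=\tfrac85(\pm\xi-p_\pm)+\tfrac45(\eta-p_\pm).\tag{3.1}$$
Take any $w_\pm\in T(p_\pm)$. By monotonicity,
$$\langle w_\pm,\pm\xi-p_\pm\rangle\le\langle u_\pm,\pm\xi-p_\pm\rangle,\qquad\langle w_\pm,\eta-p_\pm\rangle\le\langle v_+,\eta-p_\pm\rangle.$$
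Combine these inequalities with the coefficients in (3.1), and add over the two signs. This gives
$$\langle w_+-w_-,\xi\rangle\le\tfrac65\langle u_+-u_-,\xi\rangle+\tfrac8{15}\langle2v_+-u_+-u_-,\eta\rangle.\tag{3.2}$$
To bound the last term, use monotonicity between $-\eta$ and $\pm\xi$:
$$0\le\langle u_+-v_-,\xi+\eta\rangle+\langle u_--v_-,\eta-\xi\rangle=\langle u_+-u_-,\xi\rangle-\langle2v_--u_+-u_-,\eta\rangle.$$
Consequently
$$\langle2v_+-u_+-u_-,\eta\rangle=2\langle v_+-v_-,\eta\rangle+\langle2v_--u_+-u_-,\eta\rangle\le3\varepsilon.$$
Now (3.2) yields $\langle w_+-w_-,\xi/4\rangle\le\frac14\left(\frac65+\frac85\right)\varepsilon\le\varepsilon$. Thus $\xi/4\in M(y)$.

(iii) Let $z$ be a common point, and write $z=x+\eta/12$ with $\eta\in M(x)$. By (i) and (ii), $M(z)$ contains both $\frac14M(x)$ and $\frac14M(y)$. In particular $-\eta/4\in M(z)$, so that
$$x=z+\tfrac13(-\eta/4)\in z+\tfrac13M(z).$$
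Applying (ii) once more, we get $M(x)\supset\frac14M(z)\supset\frac1{16}M(y)$. □

The next proposition compares two unions of the sets $M_0(x)$: one in which they are all centered at the origin, and one in which they are shrunk and centered at their own points $x$. Besicovitch's construction shows that no such comparison holds for arbitrary families of segments.

**Proposition 3.2.** *For every compact set $X\subset\operatorname{int}V$,*
$$\operatorname{vol}\Big(\bigcup_{x\in X}M_0(x)\Big)\le192^n\operatorname{vol}\Big(\bigcup_{x\in X}\big(x+\tfrac1{12}M_0(x)\big)\Big).$$

**Proof.** Let $U_\varepsilon=\bigcup_{x\in X}\left(x+\frac1{12}M_\varepsilon(x)\right)$. By the closedness noted above, the sets $U_\varepsilon$ are compact subsets of $V$ which decrease to $U_0$ as $\varepsilon\downarrow0$. The union on the left of the statement is compact too.

Fix $\varepsilon>0$. Since $T$ is bounded on $V$ and $X$ is a compact subset of $\operatorname{int}V$, all the sets $M_\varepsilon(x)$ with $x\in X$ contain a common ball about $0$. So among the sets $x+\frac1{12}M_\varepsilon(x)$, $x\in X$, there is a finite pairwise disjoint family which cannot be enlarged. Let $x_1,\dots,x_r$ be its centers.

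For each $y\in X$, the set $y+\frac1{12}M_\varepsilon(y)$ meets a member of this family. By Proposition 3.1(iii), $M_0(y)\subset M_\varepsilon(y)\subset16M_\varepsilon(x_j)$ for some $j$. Therefore
$$\operatorname{vol}\Big(\bigcup_{y\in X}M_0(y)\Big)\le16^n\sum_j\operatorname{vol}\big(M_\varepsilon(x_j)\big)=192^n\sum_j\operatorname{vol}\big(x_j+\tfrac1{12}M_\varepsilon(x_j)\big)\le192^n\operatorname{vol}(U_\varepsilon).$$
Let $\varepsilon\downarrow0$. □

We can now prove the lower bound.

**Proposition 3.3.** *Let $T$ be maximal monotone and let $C$ be an open convex subset of its domain. Then*
$$\operatorname{vol}(B_T)\le384^n\operatorname{vol}(E_T),\qquad\operatorname{vol}(B_T^0)\le384^n\operatorname{vol}(E_T^0).$$

**Proof.** Fix $k$ and take $V=V_{k+1}$. Let $X$ and $B_k$ be the sets of midpoints $(x+y)/2$ and of differences $x-y$ of the pairs in $\mathcal P_k$. Then $X$ is a compact subset of $\operatorname{int}V$, and
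$$B_k\subset2\bigcup_{c\in X}M_0(c).\tag{3.3}$$

We claim that $z=c+\eta/12$ belongs to $E_T$ whenever $c\in X$ and $\eta\in M_0(c)$. Since $c\in X$, there is a defective pair $P_\pm=(c\pm\xi,u_\pm)$. Since $\eta\in M_0(c)$, there are points $R_\pm=(c\pm\eta,v_\pm)$ of the graph with $m(R_+,R_-)=0$. The four terms on the left in Proposition 2.2(ii) are nonnegative and have sum zero, so they all vanish. By Proposition 2.2(i), the convex hull of $P_+,P_-,R_+$ lies in the graph. It contains the two points
$$\tfrac1{12}R_++\tfrac{11}{12}P_\pm=\Big(z\pm\tfrac{11}{12}\xi,\ \tfrac1{12}v_++\tfrac{11}{12}u_\pm\Big).$$
Their difference is $\frac{11}{12}(P_+-P_-)$, so they form a defective pair, and $z$ is its midpoint. Proposition 2.3(i) proves the claim.

By (3.3), Proposition 3.2 and the claim, $\operatorname{vol}(B_k)\le2^n\,192^n\operatorname{vol}(E_T)$. The sets $B_k$ increase to $B_T$, which gives the first inequality.

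For the second, drop the last condition in (2.1). The same argument exhibits $z$ as the midpoint of a flat pair, so that $z\in E_T^0$. □

The constant must grow exponentially with $n$. Let $T(x)=Ax$ with $A\neq0$ skew-symmetric, and let $C$ be an open simplex. Then $E_T=C$ and $B_T=(C-C)\setminus\ker A$. By the equality case of the Rogers–Shephard inequality [16],
$$\operatorname{vol}(B_T)=\binom{2n}{n}\operatorname{vol}(E_T).$$

Propositions 3.3 and 2.3(ii) immediately give the almost everywhere forms of Iusem's two criteria.

**Proposition 3.4.** *Let $T$ be maximal monotone and let $C$ be an open convex subset of its domain.*

(i) *If (1.1) holds almost everywhere in $C$, then $D_T$ is null. Thus, for almost every $\theta\in S^{n-1}$, $T$ is paramonotone on the intersection of $C$ with every line parallel to $\theta$.*

(ii) *If $\tilde J_T$ is positive definite almost everywhere in $C$, then $D^0_T$ is null, and the same conclusion holds for strict monotonicity.*

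## 4. The case of infinitely differentiable operators

In the constructions of this section $C=\mathbb R^n$. All our operators are the sum of the gradient of a convex function and a skew-symmetric linear map, as is the example preceding Proposition 4.2 in [9]. The next proposition lets us prescribe their defective pairs. Its proof uses the familiar device of a regularized maximum.

**Proposition 4.1.** *Let $f_0\colon\mathbb R^n\to\mathbb R$ be convex and of class $\mathcal C^\infty$. Let $\Gamma\subset\mathbb R^n$ be a compact set such that*
$$\Gamma_p=\{x\in\Gamma:\nabla f_0(x)=p\}$$
*is convex for each $p$. Let $\Delta$ be the set of unit vectors parallel to a nondegenerate segment contained in some $\Gamma_p$, and assume that $\Delta\ne S^{n-1}$. Then there is a monotone $\mathcal C^\infty$ operator $T\colon\mathbb R^n\to\mathbb R^n$ such that $\tilde J_T$ is positive definite outside $\Gamma$ and $D_T=D_T^0=\Delta$. In particular $E_T\subset\Gamma$.*

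**Proof.** Choose a convex $\mathcal C^\infty$ function $\psi$ on $\mathbb R$ with $\psi(r)=|r|/2$ for $|r|\ge1$, and put
$$\mu(s,t)=\tfrac12(s+t)+\psi(s-t).$$
Then $\mu$ is convex, smooth and nondecreasing in each variable. It equals $\max\{s,t\}$ when $|s-t|\ge1$.

Fix $a\notin\Gamma$ and let $p=\nabla f_0(a)$. The convex function
$$h_a(x)=f_0(x)-f_0(a)-\langle p,x-a\rangle$$
is nonnegative and vanishes exactly where $\nabla f_0=p$. The set $\Gamma_p$ is compact and convex, possibly empty, and does not contain $a$. So there is an affine function which is greater than $1$ at $a$ and less than $-1$ on $\Gamma_p$. Adding a small positive multiple of $\|x-a\|^2$, we obtain a quadratic function $q_a$ with positive definite Hessian and with the same two properties.

On the compact set $\Gamma\cap\{q_a\ge-1\}$ the function $h_a$ is positive. Hence there is $c_a>0$ such that $c_ah_a>q_a+1$ on all of $\Gamma$. The function
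$$g_a=\mu(c_ah_a,q_a)$$
is convex and smooth. It equals $c_ah_a$ near $\Gamma$, and it equals $q_a$ on an open neighborhood of $a$.

Choose points $a_1,a_2,\dots$ whose neighborhoods cover $\mathbb R^n\setminus\Gamma$. Choose $\varepsilon_i>0$ so small that $c=\sum\varepsilon_ic_{a_i}$ is finite and that $f=\sum\varepsilon_ig_{a_i}$ converges with all derivatives, uniformly on compact sets. Then $f$ is convex and of class $\mathcal C^\infty$, and
$$\nabla^2f\ \text{ is positive definite outside }\Gamma,\qquad\nabla^2f=c\,\nabla^2f_0\ \text{ on }\Gamma.\tag{4.1}$$

Take $e\in S^{n-1}\setminus\Delta$ and a skew-symmetric matrix $A$ with $\ker A\subset\mathbb Re$. For even $n$ any nonsingular one will do. For odd $n$, take one which vanishes at $e$ and is nonsingular on $e^\perp$. Define $T(x)=\nabla f(x)+Ax$, so that $\tilde J_T=\nabla^2f$ and $T$ is monotone.

For $x\ne y$, the number $\langle T(x)-T(y),x-y\rangle$ is the average of $\langle\nabla^2f(z)(x-y),x-y\rangle$ over $z\in[x,y]$. It vanishes if and only if $\nabla^2f(z)(x-y)=0$ along the segment. By (4.1), this happens if and only if $[x,y]$ lies in some $\Gamma_p$. Thus $D_T^0=\Delta$.

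For such a segment $\nabla f(x)=\nabla f(y)$, and $x-y$ is not parallel to $e$. Hence $T(x)-T(y)=A(x-y)\ne0$. So every flat pair is defective, and $D_T=\Delta$. □

We first show that Proposition 3.4 gives all the available information about the bad directions.

**Proposition 4.2.** *For $D\subset S^{n-1}$ the following statements are equivalent.*

(i) *$D$ is a symmetric $F_\sigma$ null set.*

(ii) *$D=D_T$ for some maximal monotone $T$ and some open convex subset $C$ of its domain in which (1.1) holds almost everywhere.*

(iii) *$D=D_T=D_T^0$ for some monotone $\mathcal C^\infty$ operator $T$ on $\mathbb R^n$ such that $\tilde J_T$ is positive definite outside a compact null set.*

**Proof.** Clearly (iii) implies (ii), and (ii) implies (i) by Propositions 2.3(ii) and 3.4(i).

Assume (i), and write $D=\bigcup_{k\ge1}D_k$ with $D_k$ compact. Put $I_k=[4^{-k},2\cdot4^{-k}]$. Let $h\ge0$ be an even $\mathcal C^\infty$ function on $\mathbb R$ whose zero set is $\{0\}\cup\bigcup_k(I_k\cup-I_k)$. Define $\varphi$ by $\varphi''=h$ and $\varphi(0)=\varphi'(0)=0$.

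The zeros of $h$ accumulate at $0$, so all derivatives of $\varphi$ vanish there. Thus $f_0(x)=\varphi(\|x\|)$ is convex and of class $\mathcal C^\infty$. On $(0,\infty)$ the function $\varphi'$ is positive and nondecreasing, and its maximal intervals of constancy are the $I_k$. Therefore the level sets of $\nabla f_0$ with more than one point are exactly the segments $I_k\theta$, $\theta\in S^{n-1}$.

Let
$$\Gamma=\{0\}\cup\bigcup_k\{r\theta:\ r\in I_k,\ \theta\in D_k\}.$$
This set is compact and null. Each nonempty $\Gamma_p$ is either $\{0\}$ or a segment $I_k\theta$ with $\theta\in D_k$, and all these segments occur. Since $D$ is symmetric, $\Delta=D$. Proposition 4.1 gives (iii). □

For instance, the bad directions can have dimension $n-1$ in every nonempty open subset of the sphere.

The construction works for any symmetric $F_\sigma$ set $D\neq S^{n-1}$, except that $\Gamma$ need not then be null. Take $D$ to be the complement of a symmetric dense $G_\delta$ null set. Then $\Gamma$ is closed and meager, hence nowhere dense. So the rank test can hold on an open dense set while paramonotonicity fails in almost every direction.

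We turn to exceptional sets of lower dimension. Proposition 3.4(i) is the case $s=n$ of the implication
$$\mathcal H^s(E_T)=0\ \Longrightarrow\ \mathcal H^{s-1}(D_T)=0.\tag{4.2}$$
To test other values of $s$, we separate the segments of a Besicovitch set by rotating them through different angles. The angles are taken from a set so thin that it adds almost nothing to the size of the union.

**Proposition 4.3.** *Let $2\le d\le n-1$ and $0\le\gamma<1$, and let $K\subset\mathbb R^d$ be a Besicovitch set. There is a monotone $\mathcal C^\infty$ operator $T$ on $\mathbb R^n$ such that*

(i) *$\mathcal H^{d-1+\gamma}(D_T)>0$,*

(ii) *$\dim E_T\le\dim K+\gamma$,*

(iii) *$\mathcal H^{d+\gamma}(E_T)=0$ if $K$ has Lebesgue measure zero.*

*Consequently, for every $s$ with $2\le s<n$, the implication (4.2) fails for some monotone $\mathcal C^\infty$ operator on $\mathbb R^n$.*

**Proof.** We start with the angles. Choose an integer $N\ge1$ and a real number $b>2N$ with $N=b^\gamma$. If $\gamma=0$, take $N=1$ and $b=3$. Otherwise take $N$ large and $b=N^{1/\gamma}$. The set
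$$Z=\Big\{\sum_{j\ge1}a_jb^{-j}:\ a_j\in\{0,\dots,N-1\}\Big\}$$
is a point if $\gamma=0$, and otherwise a self-similar set with disjoint pieces. In both cases $\mathcal H^\gamma(Z)>0$ [12, Theorem 4.14].

Choose integers $j_1<j_2<\cdots$ with $j_k\ge k^2$. If $K$ is null, require also that $K$ can be covered by at most $4^{-k}b^{dj_k}$ cubes of side $b^{-j_k}$. This is possible because a compact null set meets $o(\delta^{-d})$ cubes of the grid of side $\delta$.

For $\omega\in\Omega=\{0,1\}^{\mathbb N}$ put $\zeta(\omega)=N\sum_k\omega_kb^{-j_k}$, and let $\Theta=Z+\zeta(\Omega)$. Each $\alpha=z+\zeta(\omega)\in\Theta$ has an expansion in powers of $b^{-1}$ with digits in $\{0,\dots,2N-1\}$. Since $b>2N$, such an expansion is unique and $\Theta\subset[0,1)$. The digit in position $j_k$ is at least $N$ exactly when $\omega_k=1$. Hence $\alpha$ determines $\omega$.

For $j_k\le j<j_{k+1}$, the set $\Theta$ is covered by $2^kb^{\gamma j}$ intervals of length $b^{-j}$. As $k\le\sqrt j$, its upper box dimension is at most $\gamma$. By the product inequality [12, Theorem 8.10],
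$$\dim(\Theta\times K)\le\dim K+\gamma.\tag{4.3}$$
If $K$ is null, then $\Theta\times K$ is covered by at most $2^{-k}b^{(d+\gamma)j_k}$ cubes of side $b^{-j_k}$. Letting $k\to\infty$, we get in this case
$$\mathcal H^{d+\gamma}(\Theta\times K)=0.\tag{4.4}$$

Next we place the segments. Translate $K$ into the half-space $\{y_1\ge1\}$. The unit segments contained in $K$ form a nonempty compact metric space under the Hausdorff distance. So there is a continuous map $\omega\mapsto L(\omega)$ from the Cantor space $\Omega$ onto this space. Define $\Phi\colon\mathbb R\times\mathbb R^d\to\mathbb R^n$ by
$$\Phi(\alpha,y)=(y_1\cos\alpha,\ y_1\sin\alpha,\ y_2,\dots,y_d,\ 0,\dots,0),$$
and let
$$\Gamma=\{\Phi(z+\zeta(\omega),y):\ z\in Z,\ \omega\in\Omega,\ y\in L(\omega)\}.$$
Then $\Gamma$ is a compact subset of $\Phi(\Theta\times K)$.

Let $f_0(x)=\varphi\big(\sqrt{x_1^2+x_2^2}\big)$, where $\varphi$ is even, convex, smooth, constant near $0$, and satisfies $\varphi'=1$ on $[1,\infty)$. For $y\in K$,
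$$\nabla f_0(\Phi(\alpha,y))=(\cos\alpha,\sin\alpha,0,\dots,0).$$
This vector determines $\alpha\in\Theta$, and therefore $\omega$. Since $\Phi(\alpha,\cdot)$ is a linear isometry into $\mathbb R^n$, the nonempty sets $\Gamma_p$ are exactly the segments $\Phi(\alpha,L(\omega))$ with $\alpha\in Z+\zeta(\omega)$. None is parallel to the second coordinate axis, because $\cos\alpha\ne0$.

Proposition 4.1 thus provides an operator $T$ with $E_T\subset\Gamma$ and $D_T=\Delta$. As $\Phi$ is locally Lipschitz, (ii) and (iii) follow from (4.3) and (4.4).

It remains to prove (i). Let $\pi(x)=(x_3,\dots,x_{d+1})$. Given $w\in\mathbb R^{d-1}$ with $\|w\|<1$, put $\rho=\sqrt{1-\|w\|^2}$, and choose $\omega$ such that $L(\omega)$ is parallel to $(\rho,w)$. Then
$$D_T\cap\pi^{-1}(w)\supset\{(\rho\cos\alpha,\ \rho\sin\alpha,\ w,\ 0,\dots,0):\ \alpha\in Z+\zeta(\omega)\}.$$
The right side is a bi-Lipschitz image of $Z$, so it has positive $\mathcal H^\gamma$ measure. The slicing inequality [12, Theorem 7.7] gives, for a constant $c_d$,
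$$\int^*\mathcal H^\gamma\big(D_T\cap\pi^{-1}(w)\big)\,dw\le c_d\,\mathcal H^{d-1+\gamma}(D_T).$$
The integrand is positive on the open unit ball, and (i) follows.

For the last assertion take $d=\lfloor s\rfloor$, $\gamma=s-d$, and $K$ of measure zero. □

These examples do not rule out the weaker inequality $\dim E_T\ge1+\dim D_T$. Let $\kappa_d$ be the infimum of the Hausdorff dimensions of Besicovitch sets in $\mathbb R^d$, so that the Kakeya conjecture in $\mathbb R^d$ reads $\kappa_d=d$. Put
$$\delta_n=\sup\,(1+\dim D_T-\dim E_T),$$
where the supremum is over maximal monotone operators $T$ on $\mathbb R^n$ and open convex subsets $C$ of their domains such that $D_T\ne\emptyset$.

**Proposition 4.4.** *For $n\ge3$,*
$$(n-1)-\kappa_{n-1}\ \le\ \delta_n\ \le\ n-\kappa_n.$$
*The lower bound remains valid if the supremum is restricted to $\mathcal C^\infty$ operators with $C=\mathbb R^n$.*

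**Proof.** Apply Proposition 4.3 with $d=n-1$ and $\gamma=0$. For each Besicovitch set $K\subset\mathbb R^{n-1}$ it gives a smooth $T$ with $\dim D_T\ge n-2$ and $\dim E_T\le\dim K$. This proves the lower bound.

The upper bound comes from a theorem of Keleti and Máthé [10, Theorem 1.4]. It implies that a set $E\subset\mathbb R^n$ containing a segment in each direction of a nonempty set $D$ satisfies $\dim E\ge\kappa_n-(n-1-\dim D)$. By Proposition 2.3(i), this applies to $E=E_T$ and $D=D_T$. □

The upper bound is valid for $n=2$ as well. The inequality $\dim E_T\ge1+\dim D_T$, for $D_T\neq\emptyset$, therefore holds for $n=2$ by Davies [7] and for $n=3$ by Wang and Zahl [19]. The recent preprint [14] would give it for $n=4$. Its validity in all dimensions, even for $\mathcal C^\infty$ operators only, is equivalent to the Kakeya conjecture in all dimensions.

## 5. Final remarks

We have taken $C$ open, whereas [9] allows any convex set with nonempty interior. For a continuous point-to-point operator which is monotone on such a set, the conclusions of Proposition 3.4 about almost every direction remain true. Indeed, a segment in $C$ either lies in the boundary of $C$ or has its relative interior in $\operatorname{int}C$. The directions of the segments of the first kind form a null set by [8]. If the endpoints of a segment of the second kind form a flat pair, then $\langle T(\cdot),x-y\rangle$ is constant along it, so it contains a flat pair in $\operatorname{int}C$. By continuity, this pair can be chosen defective if the original one is.

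Two questions remain open here. We have located the best constant in Proposition 3.3 only between $\binom{2n}{n}$ and $384^n$. It would be interesting to know whether the lower value is the correct one, which would extend the Rogers–Shephard inequality to monotone operators. We have also not decided the implication (4.2) for $1<s<2$.
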